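# The Possible Effects of Decaying Refresh Rates on Polynomial Convergence of the Bouncy Particle Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unit-speed Bouncy Particle sampler in dimension $d\ge2$, with refresh rate comparable to $(1+|x|)^{-\gamma}$ for $0\le\gamma\le1$, on smooth positive targets with tail index $r$. We determine exactly which positive functions of $\gamma$ can be its polynomial order of convergence, in total variation distance from almost every starting state. Each of them occurs for a target whose ratio to the Student density tends to one at infinity, with no bound imposed on the log-density gradient. In particular, replacing a constant refresh rate by one decaying like $1/|x|$, which raises the order from $r/2$ to $r$ for the Student density, can instead lower it from $r/2$ to $r/3$, and no further.

## 1. Introduction.

Piecewise-deterministic Markov processes (PDMP) are used for sampling in the hope that persistent motion will outrun a random walk. Heavy tails give a clean test of this hope, since any gain appears in the exponent of a polynomial convergence rate. For the Bouncy Particle sampler [2], that exponent depends on how often the velocity is refreshed. We ask what form this dependence can take.

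By a *target* we mean a positive $C^\infty$ probability density $\pi=e^{-U}$ on $\mathbf R^d$, $d\ge2$. It has *tail index* $r>0$ if $\pi(|x|>R)\asymp R^{-r}$ for $R\ge1$, where $\asymp$ means that the ratio is bounded above and away from zero. The basic example is the Student density
$$\pi_*(x)=e^{-U_*(x)}\ \propto\ (1+|x|^2)^{-(r+d)/2}.$$
The sampler has state $z=(x,v)$ with $|v|=1$, and travels with velocity $v$. At rate $\lambda=(v\cdot\nabla U)^+$, the velocity is reflected in the hyperplane orthogonal to $\nabla U$. At rate $\rho(x)$, it is redrawn from the uniform law $\Psi$ on the sphere. The stationary law is $\mu=\pi\otimes\Psi$. We say that $\rho$ has *exponent* $\gamma\in[0,1]$ if $\rho(x)\asymp\langle x\rangle^{-\gamma}$, where $\langle x\rangle=1+|x|$. The *order* of the sampler is the supremum of those $b>0$ such that
$$\lim_{t\to\infty}t^b\,\|P^t(z,\cdot)-\mu\|_{TV}=0\qquad\text{for $\mu$-almost every }z,$$
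or zero if there are none.

Geometric ergodicity for lighter tails was studied in [7]. Andrieu, Dobson and Wang [1] obtained polynomial $L^2$ bounds for refresh rates bounded below, under conditions on the derivatives of $U$. Sharp one-dimensional orders were found in [17, 16]. The closest work to ours is that of Roberts and Rosenthal [16], who proposed the refresh rate $s/|x|$ in order to suppress diffusive motion in the tails. For targets with exactly Student tails, large $d$, and $r$ above a constant multiple of $d$, they bounded the order below by a multiple of $(r+d)/\sqrt d$, and above by $r$. Their rate, once capped near the origin, has exponent $1$. More recently, Brešar and Mijatović [3] gave general lower bounds on subgeometric rates, Gao, Roberts and Wang [9] limited the acceleration available from non-reversible lifts, and Mijatović and Niraj [13] obtained exponential rates by allowing unbounded speeds. We know of no earlier description of how the orders for different refresh rates on one target are related.

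It is natural to hope that the results of [16] extend to all targets whose tails are asymptotically Student, or at least that $1/|x|$ refreshment does no harm on such targets. We show that it can do harm, and find exactly how much.

For a target with tail index $r$, we prove that the order depends on $\rho$ only through $\gamma$. Call it $a(\gamma)$. Unless $a$ vanishes identically, the function $\theta=r/a$ is finite and satisfies
$$\theta(\gamma)\ \ge\ 2-\gamma,\qquad\quad \theta(\gamma')-\theta(\gamma)\ \le\ \frac{r+\theta(\gamma)}{r+2-\gamma}\,|\gamma'-\gamma| \tag{1}$$
for all $\gamma,\gamma'\in[0,1]$ (Theorem 3). Conversely, *every* function satisfying (1) comes from a target with $\pi(x)/\pi_*(x)\to1$ as $|x|\to\infty$ (Theorem 4).

One such target has $a(0)=r/2$ and $a(1)=r/3$, and this is the largest possible fall from $r/2$ (Corollary 5). When $2<r<3$, the change of refresh rate on this target turns finite asymptotic variances into infinite ones (Corollary 10). Moreover, the best exponents $\gamma$ can form any non-empty closed subset of $[0,1]$. Our targets have very large $|\nabla U|$ on thin sets. This cannot be avoided in the $r/3$ example: if $\pi\asymp\pi_*$ and $\nabla U$ is bounded, then $a(\gamma)\ge r/2$ for all $\gamma$ (Proposition 11). As in [16], we measure process time, not the number of events.

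Section 2 describes the example informally. Section 3 relates orders to bounds on the generator, and Section 4 derives (1). Section 5 constructs the targets, whose orders are computed in Sections 6 and 7. Three auxiliary lemmas are proved in Section 8.

## 2. An Informal Picture of the Example.

This section is only motivation, and is not used in the proofs.

The sampler may bounce whenever $U$ increases, and gains nothing when $U$ decreases again. So a thin layer containing very many ripples of $U$ acts as a mirror, however low the ripples are. We can therefore place mirrors in space while hardly changing $\pi$.

Now take a mirror wall in the plane, cut a gap in it, and cover the gap with two parabolic mirrors whose common focus is the lower end of the gap. We call this a *gate*.

```
                 |
                 |
                / \
               /   \
              |     |
              |  o  |        o = focus
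                 |
    near side    |    far side
```

A ray which enters the arch on one side of the focus leaves on the same side. This is the principle of the unilluminable room of Penrose and Penrose [15]; see [4, 5] for related billiards. So the particle can cross only if its direction is disturbed while it is under the arch.

Put a gate of unit size at distance $R$, in a wall which cuts off stationary mass about $R^{-r}$. The gate has mass about $R^{-r-2}$. Mass flows through it at rate about $R^{-r-2-\gamma}$, so the far side takes time $R^{2+\gamma}$ to fill. With one wall at each dyadic scale, we expect order $r/(2+\gamma)$. To obtain other functions $\theta$, we give each wall many gates, of different sizes and at different distances.

## 3. Polynomial Orders and Generator Bounds.

Fix a target and a refresh rate of exponent $\gamma$. We identify a set of positions with its product with the sphere. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\mathrm{Var}$ refer to $L^2(\mu)$, and $c,C$ denote positive constants which may change from line to line.

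For a function $f(x,v)$, let $\bar f=\int f\,d\Psi$ and $f^\perp=f-\bar f$, and let $\hat f$ be $f$ evaluated at the reflected velocity. The generator is
$$\mathcal Af=\mathcal A_0f-\rho f^\perp,\qquad \mathcal A_0f=v\cdot\nabla f+\lambda(\hat f-f). \tag{2}$$
On bounded regions the jump terms are bounded perturbations of $v\cdot\nabla$. Since the speed is one, the compactly supported $f\in L^2$ with $v\cdot\nabla f\in L^2$ therefore form a class which is preserved by $P^t$ and on which (2) holds. Integration by parts on this class shows that $\mu$ is stationary, whatever the growth of $\nabla U$. The class is then a core for $\mathcal A$ in $L^2(\mu)$.

It follows that (2) holds on the whole domain, and that the domain does not depend on $\rho$ and is closed under multiplication by $C_c^\infty$ functions of $x$. Integration by parts also gives
$$-\langle f,\mathcal Af\rangle=\mathcal E(f):=\mathcal E_0(f)+\int\rho\,(f^\perp)^2d\mu,\qquad \mathcal E_0(f):=\frac12\int\lambda(\hat f-f)^2d\mu,$$
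and the usual time-reversal identity
$$\int_AP^t\mathbf 1_B\,d\mu=\int_{B^*}P^t\mathbf 1_{A^*}\,d\mu, \tag{3}$$
where $A^*$ is the image of $A$ under $v\mapsto-v$.

We also need a minorisation, as in [7, Lemma 2]. With $K=\{|x|\le1\}$, there is $c_0>0$ such that
$$P^t(z,\cdot)\ \ge\ c_0\,\mu(\cdot\mid K),\qquad z\in K,\quad 4\le t\le8. \tag{4}$$
Indeed, consider paths with no bounces and two refreshes, the first before time $1/2$. The refresh times and new velocities have a joint density bounded below. Given the first refresh time and the final velocity, the final position is a Lipschitz function of the length and direction of the middle segment. Its range covers $K$, by the intermediate value theorem. This gives (4).

Call $u$ a *test function* if it lies in the domain of $\mathcal A$ and $0\le u\le1$. The inequality below is a weak iterated Poincaré inequality in the terminology of [9], and a weak form of the singular value gap of [6, 8].

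**Proposition 1.** *Let $a$ be the order, let $b>0$, and consider the condition that for all large $T$ and all test functions $u$,*
$$\mathrm{Var}(u)\ \le\ T^2\|\mathcal Au\|^2+T^{-b}. \tag{5}$$
*(i) If $a>b$, then (5) holds, and $\int\|P^t(z,\cdot)-\mu\|_{TV}\,\mu(dz)=o(t^{-b})$.*

*(ii) If (5) holds, then $a\ge b$.*

**Proof.** (i) Take $b<b'<a$. There is a set $A=A^*$ of positive measure on which $\|P^t(z,\cdot)-\mu\|_{TV}\le Ct^{-b'}$ for all $t\ge1$. Applying (3) to $B=\{P^t\mathbf 1_A<\mu(A)/2\}$ gives $\mu(B)\le Ct^{-b'}$.

Let $m=\lceil\log^2t\rceil$. The stationary process misses $A$ at all the times $t,2t,\dots,mt$ with probability at most $(1-\mu(A)/2)^m+m\mu(B)$. By the Markov property at the first such visit,
$$\int\|P^{(m+1)t}(z,\cdot)-\mu\|_{TV}\,\mu(dz)\ \le\ Cm\,t^{-b'}.$$
Total variation distance to $\mu$ is non-increasing in time, so the second claim follows. Then, uniformly over test functions,
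$$\mathrm{Var}(u)\le2\|u-P^{T/2}u\|^2+2\,\mathrm{Var}(P^{T/2}u)\le\tfrac12T^2\|\mathcal Au\|^2+o(T^{-b}).$$

(ii) Let $G=(I-T\mathcal A)^{-1}$, the transition kernel at an independent exponential time of mean $T$. If $0\le f\le1$, then $u=Gf$ is a test function, and
$$\mathrm{Var}(f)-\mathrm{Var}(u)=T^2\|\mathcal Au\|^2+2T\mathcal E(u).$$
So (5) gives $2\,\mathrm{Var}(Gf)\le\mathrm{Var}(f)+T^{-b}$. With $m=\lceil\log^2T\rceil$, we obtain $\mathrm{Var}(G^m\mathbf 1_K)\le2T^{-b}$. Hence $G^m\mathbf 1_K\ge\mu(K)/2$ outside a set of measure $CT^{-b}$.

Use (4) to split the chain with kernel $P^4$, as in [14]. Thus each step from $K$ is a regeneration with probability $c_0$. A *trial* consists of drawing a sum $\sigma$ of $m$ independent exponentials of mean $T$, running for the multiple of $4$ in $[\sigma+4,\sigma+8)$, and taking one more step. From outside the exceptional set, a trial ends in a regeneration with probability at least $c_0^2\mu(K)/2$.

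In stationarity each trial starts with law $\mu$, so $m$ successive trials all fail with probability at most $CmT^{-b}$. Their total duration exceeds $3m^2T$ with probability at most $e^{-cm^2}$. Therefore the first regeneration time has finite moments of all orders $b'<b$ when the initial law is $\mu$.

The same then holds from almost every $z$, and from $\mu(\cdot\mid K)$. The gaps between regenerations have finite mean by Kac's formula, and equal one step with positive probability. We now use Lindvall's theorem [12]: if two independent discrete renewal processes have a common aperiodic gap law with finite mean, and their gaps and delays have finite moments of order $b'>0$, then so does their first common renewal time. Coupling at that time gives $t^{b'}\|P^t(z,\cdot)-\mu\|_{TV}\to0$. ∎

Since $\mathcal E(u)\le\mathrm{Var}(u)^{1/2}\|\mathcal Au\|$, an extra term $T\mathcal E(u)$ can be absorbed by Young's inequality. So we also have $a\ge b$ if, for all large $T$ and all test functions,
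$$\mathrm{Var}(u)\ \le\ (\log T)^C\,\big[\,T\mathcal E(u)+T^2\|\mathcal Au\|^2+T^{-b}\,\big]. \tag{6}$$

For lower bounds we exhibit sets which fill slowly, in the spirit of [10, 3].

**Lemma 2.** *Let $\theta>0$. For each large $n$, let $u_n$ be a test function which equals $1$ on a set of positions $A_n$ with $\mu(A_n)\ge c2^{-nr}$, and equals $0$ on $K_n=\{|x|\le2^{n-1}\}$. Suppose that, with $\alpha_n=Cn2^{-n(r+\theta)}$,*
$$|\langle\mathcal Au_n,h\rangle|\ \le\ \alpha_n+\big(\alpha_n\mathcal E(h)\big)^{1/2}$$
*for all $h$ in the domain with $|h|\le1$. Then for almost every $z$ and all $b>r/\theta$, we have $t^b\|P^t(z,\cdot)-\mu\|_{TV}\to\infty$.*

**Proof.** The function $h_t=u_n-P^tu_n$ satisfies
$$\frac d{dt}\|h_t\|^2=-2\mathcal E(h_t)-2\langle\mathcal Au_n,h_t\rangle\le3\alpha_n.$$
On $A_n$ we have $P^t\mathbf 1_{K_n}\le1-P^tu_n=h_t$. So by (3), for $t\le t_n:=2^{n\theta}/n^5$,
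$$\int_{K_n}P^t\mathbf 1_{A_n}\,d\mu=\int_{A_n}P^t\mathbf 1_{K_n}\,d\mu\le\big(3\alpha_nt\,\mu(A_n)\big)^{1/2}\le Cn^{-2}\mu(A_n). \tag{7}$$
Dividing by $\mu(A_n)$ and summing over $n$ shows that $P^{t_n}(z,A_n)/\mu(A_n)\to0$ for almost every $z$. For such $z$ and large $n$, the distance to stationarity is at least $c2^{-nr}$ at time $t_n$, and hence throughout $[t_{n-1},t_n]$. The claim follows. ∎

## 4. Changing the Refresh Rate.

Fix a smooth $\chi:\mathbf R^d\to[0,1]$ which equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$, and let $\chi_R(x)=\chi(x/R)$. If the target has tail index $r$, then
$$I_R:=\int\frac{|\nabla\chi_R|^2}{\rho}\,d\pi\ \le\ CR^{-(r+2-\gamma)},\qquad R\ge1. \tag{8}$$

**Theorem 3.** *For a target with tail index $r$, all refresh rates of the same exponent $\gamma\in[0,1]$ give the same order $a(\gamma)$. Either $a$ vanishes identically, or it is everywhere positive and $\theta=r/a$ satisfies (1).*

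**Proof.** Let $\rho$ have exponent $\gamma$ and order $a$. Since $v\cdot\nabla\chi_R$ has velocity average zero,
$$|\langle\mathcal A\chi_R,h\rangle|=|\langle v\cdot\nabla\chi_R,h^\perp\rangle|\le\big(I_R\,\mathcal E(h)\big)^{1/2}.$$
Lemma 2, with $u_n=1-\chi_{2^n}$ and $A_n=\{|x|>2^{n+1}\}$, gives $a\le r/(2-\gamma)$.

Now let $\rho'$ have exponent $\gamma'$, with corresponding $\mathcal A'$, $\mathcal E'$ and $a'$. We compare the two processes by an energy estimate of the kind used by Haraux [11] for damped waves. Suppose $0<b<a$. For large $T$, define $R$ and $L$ by
$$R^{r+2-\gamma}=T^{1+b},\qquad L=R^{|\gamma'-\gamma|}.$$
Then $TI_R\le CT^{-b}$. Also $R^{-r}\le T^{-b}$, because $b<r/(2-\gamma)$. On the support of $\chi_R$, both $\rho/\rho'$ and $\rho'/\rho$ are at most $CL$.

Given a test function $u$, put $g=(I-T\mathcal A)^{-1}(\chi_Ru)$ and $h=\chi_Ru-g=-T\mathcal Ag$. Then $|h|\le1$, and (5) gives $\mathrm{Var}(g)\le\|h\|^2+T^{-b}$. Since $u=g+h+(1-\chi_R)u$, it follows that
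$$\mathrm{Var}(u)\le C\big(\|h\|^2+T^{-b}\big). \tag{9}$$
Next, $(I-T\mathcal A)h=-T\mathcal A(\chi_Ru)$, so
$$\|h\|^2+T\mathcal E(h)=-T\big\langle\chi_R\mathcal A'u+\chi_R(\rho'-\rho)u^\perp+u\,v\cdot\nabla\chi_R,\ h\big\rangle.$$
The first inner product is at most $\|\mathcal A'u\|\,\|h\|$ in absolute value. In the second we may replace $h$ by $h^\perp$, so it is at most $C(L\,\mathcal E'(u)\,\mathcal E(h))^{1/2}$. In the third we may replace $uh$ by $uh-\bar u\bar h=uh^\perp+u^\perp\bar h$, so it is at most
$$\big(I_R\,\mathcal E(h)\big)^{1/2}+C\big(I_R\,L\,\mathcal E'(u)\big)^{1/2}.$$
Young's inequality and (9) now give
$$\mathrm{Var}(u)\le C\big[\,TL\,\mathcal E'(u)+T^2\|\mathcal A'u\|^2+T^{-b}\,\big].$$
Here $TL=T^q$, where $q=1+(1+b)|\gamma'-\gamma|/(r+2-\gamma)$. So (6), with $TL$ in place of $T$, gives $a'\ge b/q>0$. Letting $b\nearrow a$,
$$\frac1{a'}\ \le\ \frac1a+\Big(1+\frac1a\Big)\frac{|\gamma'-\gamma|}{r+2-\gamma}.$$
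This is the second part of (1). Taking $\gamma'=\gamma$ and exchanging $\rho$ and $\rho'$ proves the first claim. ∎

## 5. Targets with Prescribed Orders.

Our main result is that there are no further restrictions.

**Theorem 4.** *Let $d\ge2$ and $r,\epsilon>0$, and let $\theta:[0,1]\to\mathbf R$ satisfy (1). There is a target $\pi$ with*
$$\sup_x\Big|\frac{\pi(x)}{\pi_*(x)}-1\Big|\le\epsilon,\qquad\lim_{|x|\to\infty}\frac{\pi(x)}{\pi_*(x)}=1,$$
*such that for every $\gamma\in[0,1]$, every refresh rate of exponent $\gamma$, and $\mu$-almost every $z$,*
$$\lim_{t\to\infty}t^b\,\|P^t(z,\cdot)-\mu\|_{TV}=\begin{cases}0,&b<r/\theta(\gamma),\\ \infty,&b>r/\theta(\gamma).\end{cases}$$

**Corollary 5.** *Among targets with tail index $r$ and $a(0)=r/2$, the possible values of $a(1)$ form exactly the interval $[r/3,r]$. Also, every non-empty closed $S\subseteq[0,1]$ is the set of maximisers of $a$ for some target. In both statements the examples can be taken with $\pi/\pi_*\to1$.*

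**Proof.** If $\theta(0)=2$, then (1) gives $1\le\theta(1)\le3$. Conversely, every $1$-Lipschitz $\theta$ with $\theta(0)\ge2$ satisfies (1). Apply Theorem 4 to $\theta(\gamma)=2+s\gamma$ with $|s|\le1$, and to $\theta(\gamma)=2+\mathrm{dist}(\gamma,S)$. ∎

We now construct the target of Theorem 4. Put
$$k(\gamma)=\frac{r+\theta(\gamma)}{r+2-\gamma},\qquad\nu(\gamma',\gamma)=r+2-\gamma'+|\gamma-\gamma'|=r+2+\max(-\gamma,\ \gamma-2\gamma').$$
Then (1) says that $k\ge1$ and
$$r+\theta(\gamma)\ \le\ k(\gamma')\,\nu(\gamma',\gamma)\qquad\text{for all }\gamma,\gamma'. \tag{10}$$
Taking $\gamma<\gamma'$ shows that $k$ is non-decreasing. In particular $k$ is bounded, so $\theta$ is Lipschitz.

Write $x=(y,x')\in\mathbf R^2\times\mathbf R^{d-2}$, ignoring $x'$ if $d=2$. The $y$-marginal of $\pi_*$ has density $\asymp\langle y\rangle^{-r-2}$. For $n\ge n_0$, the $n$th *wall* is the V-shaped curve
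$$\Lambda_n=\big\{y:\ y_1=2^n+(1-1/n)|y_2|\big\}.$$
Its *far side* is the side of larger $y_1$. Let $\Omega_n$ be the closed region between $\Lambda_n$ and $\Lambda_{n+1}$, and let its *spine* be the set of midpoints of its horizontal sections. Let $\Omega_{n_0-1}$ be the closed region to the left of $\Lambda_{n_0}$, with spine $\{y_1=0\}$.

The $n$th wall gets gates $j=0,\dots,n$, with parameters
$$\gamma_j=j/n,\qquad D_{n,j}=2^{\lceil nk(\gamma_j)\rceil+5+j/(n+1)},\qquad\ell_{n,j}=D_{n,j}^{\gamma_j}/n^3.$$
The *focus* of gate $j$ is the point on the upper arm of $\Lambda_n$ at distance $D_{n,j}$ from the origin. Take Cartesian coordinates $\xi$ centred there, with unit length $\ell_{n,j}$, in which the wall is locally $\xi_1=0$ and its far side is $\xi_1>0$. Remove the *gap* $\{\xi_1=0,\ 0<\xi_2<1\}$ from the wall, and add the *arch*
$$\big\{|\xi_1|=(1-\xi_2^2)/2,\ \ 0\le\xi_2\le1\big\}\ \subseteq\ \{|\xi|\le1\}.$$
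Let $\Sigma_n$ be the wall after all these changes, and let $\Sigma=\bigcup_n\Sigma_n$. Put $H_{n,j}=\{|\xi|\le2\}\times\mathbf R^{d-2}$ and $H_n=\bigcup_jH_{n,j}$.

A focus at distance $D$ from the origin is at least $cD/n$ from the other foci on its wall. It is at least $cD/n^2$ from the spines and the other walls. Its gate has size at most $D/n^3$. We may therefore fix $n_0\ge5$ so large that each disc $\{|\xi|\le4\}$ is far, compared with both its radius and $1$, from all other such discs, spines, and arms of walls.

We need three lemmas, whose proofs are in Section 8. The first provides paths which keep away from $\Sigma$.

**Lemma 6.** *There is $c_1\in(0,1)$ with the following properties for all $n\ge n_0-1$. Each point $p$ of the spine of $\Omega_n$ has $\mathrm{dist}(p,\Sigma)\ge c_1\langle p\rangle/n^2$. Each $y\in\Omega_n\setminus\Sigma$ is the start of a unit-speed path $p:[0,\infty)\to\Omega_n$ which lies on the spine for $s\ge\langle y\rangle/c_1$, and satisfies*
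$$\mathrm{dist}(p(s),\Sigma)\ge c_1s/n^2,\qquad\langle p(s)\rangle\ge c_1(\langle y\rangle+s).$$

The second turns a large part of $\Sigma_n\times\mathbf R^{d-2}$ into a mirror. Let $A_n$ be the ball of radius $2^{n-1}$ about $(2^{n+1},0,\dots,0)$, and let $K_n$ be as in Lemma 2.

**Lemma 7.** *Fix $n\ge n_0$ and $\kappa\in(0,1)$. There are a compact set $\Gamma\subseteq\Sigma_n\times\mathbf R^{d-2}$ and a constant $M$ such that, for all sufficiently small $\delta>0$, there are $W\in C_c^\infty(\mathbf R^d)$ and a compactly supported $C^1$ function $g(x,v)\in[0,1]$ with the following properties.*

*(a) $|W|\le\kappa$, the support of $W$ is within distance $M\delta$ of $\Gamma$, and the total variation of $W$ along any line is at most $M$.*

*(b) $g=1$ on $A_n$, $g=0$ on $K_n$, and $g$ does not depend on $v$ outside $H_n$.*

*(c) Let $\pi\le2\pi_*$ be any target with $U=U_*+W$ within distance $1$ of $\Gamma\cup H_n$. Then $\mathcal A_0g=f_1+f_2$, where $|f_1|\le|\nabla U_*|\mathbf 1_{H_n}$, and*
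$$|\langle f_2,h\rangle|\le\kappa\big(1+\mathcal E_0(h)^{1/2}\big)\qquad\text{whenever }|h|\le1.$$

Apply this with $\kappa_n=\epsilon'2^{-n^2}$ to obtain $\Gamma_n$ and $M_n$. Once the $\delta_n$ are chosen, it also gives $W_n$ and $g_n$. Our target is
$$\pi=\pi_*\exp\Big(-W_0-\sum_{n\ge n_0}W_n\Big),$$
where $W_0$ is a multiple of a fixed bump function on the unit ball, chosen to make the total mass one. The supports are disjoint and locally finite. For small enough $\epsilon'$ we have $|\pi/\pi_*-1|\le\min(\epsilon,1/2)$, and clearly $\pi/\pi_*\to1$.

The third lemma will show that the mirror layers do not themselves hold the process for long.

**Lemma 8.** *There are $\beta_n\in(0,n^{-4})$, not depending on the choice of the small numbers $\delta_m$, with the following property. Let $N_n$ be the $\beta_n$-neighbourhood of $\Gamma_n$. For all Borel $E\subseteq N_n$ and all $w$ in the domain of the generator,*
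$$\int_Ew^2d\mu\ \le\ 5\int_E(w^\perp)^2d\mu+2^{-n}\big(\|w\|^2+\mathcal E_0(w)+\|\mathcal A_0w\|^2\big).$$

We finish the construction by taking $\delta_n$ small enough for Lemma 7, and such that
$$M_n\delta_n\le c_1\beta_n/(8n^2). \tag{11}$$
None of these choices involves the refresh rate. In the next two sections we fix any $\rho$ of exponent $\gamma$, and write $\theta$ for $\theta(\gamma)$.

## 6. Lower Bounds on the Distance to Stationarity.

**Proof of Theorem 4 for $b>r/\theta$.** Let $R=4\cdot2^{nk(\gamma)}$ and $u_n=\chi_Rg_n$. Since $k\ge1$, we have $u_n=1$ on $A_n$. Also $u_n=0$ on $K_n$, and $\mu(A_n)\asymp2^{-nr}$. By (8), $I_R\le C2^{-n(r+\theta)}$.

If $\gamma_j>\gamma$, then $D_{n,j}\ge8R$ because $k$ is non-decreasing, so $H_{n,j}$ misses the support of $\chi_R$. If $\gamma_j\le\gamma$, then by (10),
$$\int_{H_{n,j}}\rho\,d\pi\ \le\ C\ell_{n,j}^2D_{n,j}^{-r-2-\gamma}\ \le\ CD_{n,j}^{-\nu(\gamma_j,\gamma)}\ \le\ C2^{-n(r+\theta)}. \tag{12}$$
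By Lemma 7(c),
$$\mathcal Au_n=\chi_Rf_2+\Big[\chi_Rf_1-\chi_R\,\rho\,g_n^\perp+\mathbf 1_{H_n}g_n\,v\cdot\nabla\chi_R\Big]+\mathbf 1_{H_n^c}\,g_n\,v\cdot\nabla\chi_R.$$
Take the inner product with $h$, where $|h|\le1$. Since $\mathcal E_0(\chi_Rh)\le\mathcal E(h)$, the first term contributes at most $\kappa_n(1+\mathcal E(h)^{1/2})$.

The bracket vanishes outside $H_n\cap\mathrm{supp}\,\chi_R$. It is bounded by $C\rho$, because $|\nabla U_*|+|\nabla\chi_R|\le C/\langle x\rangle\le C\rho$. By (12), it contributes at most $Cn2^{-n(r+\theta)}$.

The last term has velocity average zero by Lemma 7(b), so it contributes at most $(I_R\mathcal E(h))^{1/2}$. Hence Lemma 2 applies. ∎

## 7. Upper Bounds on the Distance to Stationarity.

We begin with a Poincaré inequality on convex sets. For $K\subseteq\mathbf R^d$, let $|K|$ be its volume, and let $u_K$ be the average of $u$ over $K$ with respect to $dx\,\Psi(dv)$.

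**Lemma 9.** *If $K$ is open and convex with diameter $\ell<\infty$, and $u$ is in the domain of the generator, then*
$$\int_K\!\int(u-u_K)^2\,d\Psi\,dx\ \le\ \frac{C\ell^d}{|K|}\int_K\!\int\Big[(u^\perp)^2+\ell^2(v\cdot\nabla u)^2\Big]d\Psi\,dx,$$
*where $C$ depends only on $d$.*

**Proof.** The left side equals
$$\int_K\!\int(u^\perp)^2d\Psi\,dx+\frac1{2|K|}\int_K\!\int_K\big(\bar u(x)-\bar u(\tilde x)\big)^2d\tilde x\,dx.$$
Write $\tilde x=x+sv$, so that $d\tilde x\le C\ell^{d-1}ds\,\Psi(dv)$. Then
$$\big(\bar u(x)-\bar u(\tilde x)\big)^2\le3u^\perp(x,v)^2+3u^\perp(\tilde x,v)^2+3\ell\int(v\cdot\nabla u)^2,$$
where the last integral is along the chord of $K$ through $x$ in direction $v$. Integrating over $s$, $x$ and $v$ gives the claim. ∎

**Proof of Theorem 4 for $b<r/\theta$.** We verify (6) with exponent $r/\theta$. Let $R$ be large and $T=R^\theta\ge R$. In this proof, $\lesssim$ means inequality up to a factor $C(\log R)^C$. Steps 1–3 involve only indices with $2^n\le CR$, so that $n\lesssim1$.

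Let $u$ be a test function, and put
$$Q=\mathcal E(u)+T\|\mathcal Au\|^2,\qquad e(x)=\int\Big[\rho(u^\perp)^2+\lambda(\hat u-u)^2+T(\mathcal Au)^2\Big]d\Psi.$$
Since $\int e\,d\pi\le2Q$, we have $\int e\,dx\le CD^{r+d}Q$ over any region where $\langle x\rangle\asymp D$.

Call a set *free* if it misses the supports of all the $W_n$ with $n\ge n_0$. On a free set, $\lambda\le C/\langle x\rangle\le C\rho$. If also $\langle x\rangle\asymp D\lesssim T$, then (2) gives $\int(v\cdot\nabla u)^2d\Psi\lesssim D^{-\gamma}e$. So for a free convex set $K$ in such a region, with diameter $\ell$ and volume $\gtrsim\ell^d$, Lemma 9 gives
$$\int_K\!\int(u-u_K)^2d\Psi\,dx\ \lesssim\ \big(D^\gamma+\ell^2D^{-\gamma}\big)\int_Ke\,dx. \tag{13}$$
When $\ell\le CD$, the factor in brackets is at most $CD^{2-\gamma}$.

Call two such sets *linked* if $|K\cap K'|\gtrsim|K|+|K'|$. Comparing both averages with $u_{K\cap K'}$, we get
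$$(u_K-u_{K'})^2\ \lesssim\ \frac{D^\gamma+\ell^2D^{-\gamma}}{|K|}\int_{K\cup K'}e\,dx. \tag{14}$$

We obtain free sets as follows. Suppose that $(y,x')$ lies in no $N_m$, and let $p$ be the path from $y\in\Omega_n\setminus\Sigma$ given by Lemma 6. Then *every ball centred at $(p(s),x')$ with radius at most $\frac12\mathrm{dist}(p(s),\Sigma)$ is free.* Indeed, for $m\in\{n,n+1\}$ the distance from its centre to $\Gamma_m$ is at least
$$\max(\beta_m-s,\ c_1s/n^2)\ge c_1\beta_m/(2n^2).$$
The whole ball keeps at least half this distance, so (11) applies. The other $\Sigma_m$ are at distance at least $1$ from $\Omega_n$. The hypothesis on $(y,x')$ holds for every $x'$ if $y$ is on a spine. It also does if $y$ is the midpoint of a gap, since such a point is at least $\ell_{n,j}/4>n^{-4}$ from $\Sigma$.

*Step 1: along a spine.* For $p$ on the spine of $\Omega_n$, let $u_p$ be the average of $u$ over the ball of radius $c_1\langle p\rangle/(4n^2)$ about $(p,0)$. Let $p_n$ be the point of this spine with $y_2=0$. If $\langle p\rangle\lesssim T$, then $p$ is joined to $p_n$ by a chain of $\lesssim1$ such balls, each linked to the next. By (14),
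$$(u_p-u_{p_n})^2\lesssim\langle p\rangle^{r+2-\gamma}Q. \tag{15}$$

*Step 2: through a gate.* On the $n$th wall choose $j$ with $|\gamma_j-\gamma|\le1/n$. Write $D=D_{n,j}$, $\ell=\ell_{n,j}$ and $\nu=\nu(\gamma_j,\gamma)$. Since $\theta$ is Lipschitz,
$$k(\gamma_j)\,\nu=r+\theta(\gamma_j)+k(\gamma_j)|\gamma-\gamma_j|\le r+\theta+C/n.$$
So $D^\nu\le C2^{n(r+\theta)}$. As $D\ge2^n$ and $\nu\ge r+1$, it follows that $D\le C2^{n\theta}\lesssim T$.

The midpoint of the gap lies in both $\Omega_{n-1}$ and $\Omega_n$. Follow its two paths for a length $CD$, by which time they are on the spines. Along them place discs of radius $c(\ell+s)/n^2$, spaced half a radius apart. This gives a chain of $\lesssim1$ discs from one spine to the other. Their products with $J=[-D,D]^{d-2}$ are free, and have $\langle x\rangle\asymp D$.

Let $\Delta,\Delta'$ be consecutive discs, of radius about $\ell'\gtrsim\ell$. Cut $J$ into equal cubes of side $\asymp\ell'$, apply (14) over each cube, and average. This gives
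$$(u_{\Delta\times J}-u_{\Delta'\times J})^2\lesssim\frac{D^\gamma+\ell'^2D^{-\gamma}}{\ell'^2D^{d-2}}\,D^{r+d}Q\lesssim\big(D^{\gamma-2\gamma_j}+D^{-\gamma}\big)D^{r+2}Q\lesssim D^\nu Q.$$
The two end cylinders have volume $\gtrsim D^d$, and are linked to balls from Step 1. By (15), and since $\nu\ge r+2-\gamma$, we conclude that $(u_{p_n}-u_{p_{n-1}})^2\lesssim2^{n(r+\theta)}Q$.

Put $u_0=u_{p_{n_0-1}}$. Adding up over the walls, and using (15) and $\theta\ge2-\gamma$, we get
$$(u_p-u_0)^2\lesssim\langle p\rangle^{r+\theta}Q\qquad\text{for every spine point $p$ with }|p|\le CR. \tag{16}$$

*Step 3: from a typical point to a spine.* Call $x=(y,x')$ *good* if $\langle x\rangle\le R$, $\mathrm{dist}(y,\Sigma)\ge R^{-r-1}$, and $x$ lies in no $N_m$. For a dyadic $D\le R$, let $S_D$ be the set of good points with $D\le\langle x\rangle<2D$. Put
$$\ell(s)=(R^{-r-1}+s)/\log^3R.$$
Take a maximal $\ell(0)$-separated set $\{x_i\}$ in $S_D$. The balls $B_{i,0}$ of radius $\ell(0)$ about these points cover $S_D$.

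From $x_i=(y,x')$, follow $(p(s),x')$ up to $s=2D/c_1$, using balls of radius $\ell(s)$. The path ends above a spine point $p$ with $\langle p\rangle\asymp D$. Then slide $x'$ to $0$, keeping the radius fixed. For large $R$, this gives a chain of $\lesssim1$ linked free balls $B_{i,0},B_{i,1},\dots$, on all of which $\langle x\rangle\asymp D$. The last is linked to the ball defining $u_p$. We can use the same sequence of radii for every $i$. By (13), (14) and (16),
$$\int_{B_{i,0}}\!\int(u-u_0)^2d\Psi\,dx\ \lesssim\ D^{2-\gamma}\sum_m\frac{|B_{i,0}|}{|B_{i,m}|}\int_{B_{i,m}}e\,dx+|B_{i,0}|\,D^{r+\theta}Q.$$
The distance from $x_i$ to $B_{i,m}$ is $\lesssim$ the radius of $B_{i,m}$. Since the $x_i$ are separated, for each $m$ we therefore have
$$\sum_i\frac{|B_{i,0}|}{|B_{i,m}|}\mathbf 1_{B_{i,m}}\lesssim1.$$
Now sum over $i$ and multiply by $D^{-r-d}$, to obtain
$$\int_{S_D}(u-u_0)^2d\mu\lesssim(D^{2-\gamma}+D^\theta)\,Q\lesssim TQ.$$
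There are $\lesssim1$ values of $D$, so the same bound holds over the whole good set.

*Step 4: the remaining points.* Let $w=u-u_0$, so that $|w|\le1$. The set $\{\langle x\rangle>R\}$ has mass at most $CR^{-r}$. The part of $\Sigma$ within distance $2R$ of the origin has $\lesssim1$ smooth pieces and length $\lesssim R$. So the points with $\langle x\rangle\le R$ and $\mathrm{dist}(y,\Sigma)<R^{-r-1}$ have mass $\lesssim R^{-r}$.

The sets $N_n$ are disjoint, and $\|\mathcal A_0w\|^2\le2\|\mathcal Au\|^2+C\mathcal E(u)$. So Lemma 8 gives
$$\sum_n\int_{N_n\cap\{\langle x\rangle\le R\}}w^2d\mu\ \le\ CR^\gamma\mathcal E(u)+\tfrac12\|w\|^2+CQ.$$
We add these estimates and move $\frac12\|w\|^2$ to the left. The result is
$$\mathrm{Var}(u)\le\|w\|^2\lesssim TQ+R^{-r}=T\mathcal E(u)+T^2\|\mathcal Au\|^2+T^{-r/\theta},$$
which is (6). ∎

The loss of order is visible in ergodic averages. Let $Z_t$ denote the stationary process.

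**Corollary 10.** *Let $2<r<3$, and take the target constructed for $\theta(\gamma)=2+\gamma$. With a refresh rate of exponent $0$, the quantity $t^{-1}\mathrm{Var}\int_0^tf(Z_s)\,ds$ has a finite limit for every bounded measurable $f$. With exponent $1$, it tends to infinity when $f$ is the indicator of any ball of positions.*

**Proof.** In the first case the order exceeds $1$, so the autocovariances are integrable by Proposition 1(i).

In the second case, let $K$ be the ball and let $t\in[t_{n-1},t_n]$, with $t_n=8^n/n^5$. By (7), given $Z_0\in A_n$ the expected time spent in $K$ up to time $t$ is $o(t)$. The unconditional expectation is $\mu(K)t$. So the variance is at least $c\mu(A_n)t^2$, and $\mu(A_n)t\ge c2^{n(3-r)}/n^5\to\infty$. ∎

Without walls, the argument for the upper bound gives the following complement.

**Proposition 11.** *Suppose that a target satisfies $\pi\asymp\pi_*$ and $|\nabla U|\le C\langle x\rangle^{-\sigma}$, where $0\le\sigma\le1$. Then $a(\gamma)\ge r/(2-\min(\gamma,\sigma))$. In particular, $a(\gamma)=r/(2-\gamma)$ for $\pi_*$ itself.*

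**Proof.** Put $\theta=2-\min(\gamma,\sigma)$ and $T=R^\theta$. Where $\langle x\rangle\asymp D\le R$, (2) gives $\int(v\cdot\nabla u)^2d\Psi\le CD^{\theta-2}e$. So (13) and (14) hold for all balls of radius $D/4$ centred in the shell $D\le\langle x\rangle<2D$, with $D^\theta$ in place of $D^\gamma+\ell^2D^{-\gamma}$. Each shell is covered by boundedly many such balls, and each ball is joined to a fixed ball $B$ at the origin by a chain of $\lesssim1$ of them. Hence each shell contributes $\lesssim D^\theta Q$ to $\|u-u_B\|^2$, and (6) follows with exponent $r/\theta$. For $\pi_*$, take $\sigma=1$ and use Theorem 3. ∎

## 8. Auxiliary Computations.

It remains to prove the three lemmas of Section 5.

**Proof of Lemma 6.** Let $n\ge n_0$. At height $y_2$, the region $\Omega_n$ has width $2^n+|y_2|/(n^2+n)$, and its points satisfy $\langle y\rangle\asymp2^n+|y_2|$. The walls are graphs of $1$-Lipschitz functions of $y_2$, so the distance to a wall is at least $1/\sqrt2$ times the horizontal distance. Move horizontally from $y$ to the spine, and then follow the spine with $|y_2|$ increasing. This path has all the required properties if the arches are ignored.

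Suppose a point $p$ is at least $c\langle p\rangle/n^2$ from a wall. Then its distance from any focus on that wall is at least $c'D_{n,j}/n^2$, which is more than twice the size of the gate since $n_0$ is large. So the arches of that wall at most halve its distance. It remains to consider the arches on the nearer wall, during the horizontal move.

If $y$ is at least $3\ell$ from the focus of a gate of size $\ell$, then the distance from $p(s)$ to its arch is at least
$$\max\big(2\ell-s,\ s/\sqrt2-\ell\big)\ge s/8.$$
If instead $y$ is within $3\ell$ of a focus, first lead it inside $\Omega_n$ to the point $\xi=(\pm3,0)$. This can be done in length at most $C\ell$, keeping distance at least $cs$ from $\Sigma$. Indeed, all gates are scaled copies of one figure, in which each side is connected and the curves meet at non-zero angles. The horizontal move from $(\pm3,0)$ then keeps distance at least $c(\ell+s)$ from that wall and arch.

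For $\Omega_{n_0-1}$ the same path works if $y_1\ge0$. If $y_1<0$, reach the spine along a circle centred at the origin. ∎

**Proof of Lemma 7.** Constants here may depend on $n$ and $\kappa$.

*A conserved quantity.* In a gate, let $(w_1,w_2)$ be the components of $v$ along the $\xi$-axes, and put
$$F=w_2(\xi_1w_2-\xi_2w_1).$$
Then $v\cdot\nabla F=0$. On the arc $\xi_1=\pm(1-\xi_2^2)/2$, the normal is $(\pm1,\xi_2)$, and
$$\begin{pmatrix}0&-\xi_2/2\\-\xi_2/2&\xi_1\end{pmatrix}\begin{pmatrix}\pm1\\\xi_2\end{pmatrix}=\mp\frac{\xi_2^2}2\begin{pmatrix}\pm1\\\xi_2\end{pmatrix}.$$
The matrix here is that of $F$ as a quadratic form in $w$. Since the normal is an eigenvector, $F$ is unchanged by reflection in the arch.

*A smoothed label for the far side.* Let $\zeta$ be smooth and non-decreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\eta>0$ be small. In the region under each arch, put
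$$g_0=\big(1-\zeta(\xi_2/\eta^2)\big)\mathbf 1_{\xi_1>0}+\zeta(\xi_2/\eta^2)\,\zeta(F/\eta^2).$$
Elsewhere, let $g_0$ be the indicator of the far side of $\Lambda_n$.

The *vertices* of $\Sigma_n$ are the corner of the wall, together with the focus, apex and two feet of each arch. Put
$$\omega(x)=\big(1-\zeta(\eta|x|)\big)\prod_{\text{vertices }p}\zeta(|y-p|/\eta),\qquad\tilde g=\omega g_0.$$
For small $\eta$, the factor $\omega$ vanishes near the places where the strip $0\le\xi_2\le2\eta^2$ meets the gap or the arch. So $\tilde g$ is smooth off $\Sigma_n\times\mathbf R^{d-2}$. On each side of each smooth piece of this set, $\tilde g$ is given locally by one of the formulas
$$0,\qquad\omega,\qquad\omega\,\zeta(F/\eta^2). \tag{17}$$
Each formula extends smoothly across the piece, and on the piece it is unchanged by reflection of $v$ in the piece.

We claim that $\int|v\cdot\nabla\tilde g|\,d\Psi\,d\pi_*\to0$ as $\eta\to0$, the integral being taken off $\Sigma_n\times\mathbf R^{d-2}$. First, $\int|\nabla\omega|\,d\pi_*\le C\eta$. Next, $v\cdot\nabla g_0$ vanishes outside the strips $\eta^2\le\xi_2\le2\eta^2$ under the arches, where it is at most
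$$C\eta^{-2}\,\big|\zeta(F/\eta^2)-\mathbf 1_{\xi_1>0}\big|.$$
In these strips $|F-\xi_1w_2^2|\le\eta^2$, so this expression vanishes unless $|\xi_1|w_2^2<3\eta^2$. The measure of such pairs $(\xi_1,v)$ tends to zero, and the strips have width $O(\eta^2)$. This proves the claim.

Fix $\eta$ so that the integral is at most $\kappa/4$, and so that $\omega=1$ on $A_n$.

*The ripples.* Choose a small bounded neighbourhood $O$ of the compact set $\Gamma_0=(\Sigma_n\times\mathbf R^{d-2})\cap\mathrm{supp}\,\omega$. In the closure of $O$, the set $\Sigma_n\times\mathbf R^{d-2}$ is the zero set $\Gamma$ of a function $\tau$ with non-vanishing gradient. Near each smooth piece we take $\tau$ to be a polynomial of degree at most two. Let $g^\pm$ be the formulas (17) for $\tilde g$ on the sides $\pm\tau>0$, extended to $O$.

Choose $\omega_1\in C_c^\infty(O)$ with values in $[0,1]$, equal to $1$ near $\Gamma_0$. For $N\ge1$, choose $\varphi\in C_c^\infty(-1,1)$ with $|\varphi|\le\kappa$ and $\int|\varphi'|=N$. Put $\psi(s)=N^{-1}\int_{-\infty}^s|\varphi'|$, and on $O$ define
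$$W=\omega_1\,\varphi(\tau/\delta),\qquad g=\psi(\tau/\delta)\,g^++\big(1-\psi(\tau/\delta)\big)g^-.$$
Outside $O$, let $W=0$ and $g=\tilde g$.

For small $\delta$, the function $g$ is $C^1$ and satisfies (b). It differs from $\tilde g$ only on $Y=\{x\in O\cap\mathrm{supp}\,\omega:|\tau|<\delta\}$, and $\omega_1=1$ near $Y$. Along any line, each of the finitely many polynomials $\tau$ has at most two intervals of monotonicity. So (a) holds with $M=CN$.

*The generator.* From here on, constants do not depend on $N$ or $\delta$. Put $f_1=\mathbf 1_{Y^c}\lambda(\hat g-g)$. This vanishes outside $H_n\cap\mathrm{supp}\,\omega$, and $\nabla W=0$ on $\mathrm{supp}\,\omega\setminus Y$. So $f_1$ has the stated bound. What remains is
$$f_2=\mathbf 1_{Y^c}\,v\cdot\nabla\tilde g+\mathbf 1_Y\mathcal A_0g,$$
and the first term has $L^1(\mu)$ norm at most $\kappa/2$.

On $Y$ we have $\nabla U=\nabla U_*+\delta^{-1}\varphi'(\tau/\delta)\nabla\tau$. Thus
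$$\pi(Y)\le C\delta,\qquad\int_Y|\nabla U|\,d\pi\le CN.$$
The reflections defined by $\nabla U$ and by $\nabla\tau$ differ by at most $C/|\nabla U|$. The latter changes $g^\pm$ by at most $C\delta$, since it leaves $g^\pm$ unchanged where $\tau=0$. Hence $|\nabla U|\,|\hat g^\pm-g^\pm|\le C(1+\delta|\nabla U|)$, and so
$$\int_Y\lambda\,|\hat g^\pm-g^\pm|\,d\mu\le CN\delta. \tag{18}$$

Let $\Phi=\mathrm{sign}\big(\varphi'(\tau/\delta)\big)(g^+-g^-)$, so that $|\Phi|\le1$. Differentiating $g$ and using (18), we see that on $Y$ the function $\mathcal A_0g$ equals $N^{-1}(v\cdot\nabla U)\Phi$ plus an error of $L^1(\mu)$ norm at most $CN\delta$. Since $v\cdot\nabla U=\lambda-\hat\lambda$, and reflection preserves $\mu$,
$$\int_Y(v\cdot\nabla U)\,\Phi h\,d\mu=\int_Y\lambda\,\Phi\,(h-\hat h)\,d\mu+\int_Y\lambda\,(\Phi-\hat\Phi)\,\hat h\,d\mu.$$
The first integral on the right is at most $C(N\mathcal E_0(h))^{1/2}$ in absolute value, by Cauchy–Schwarz. The second is at most $CN\delta$, by (18). Altogether,
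$$|\langle f_2,h\rangle|\ \le\ \kappa/2+CN^{-1/2}\mathcal E_0(h)^{1/2}+CN\delta.$$
Taking first $N$ large, and then $\delta$ small, proves (c). ∎

**Proof of Lemma 8.** For any $x$, the length of $N_n\cap(x+\mathbf Rv)$, averaged over $v\sim\Psi$, equals
$$C\int_{N_n}|\tilde x-x|^{1-d}\,d\tilde x\ \le\ C|N_n|^{1/d}.$$
Let $\sigma$ be twice the right side, and let $V_x$ be the set of $v$ for which this length is at most $\sigma$. Then $\Psi(V_x)\ge1/2$. Writing $\bar w=w-w^\perp$ on $V_x$, we get
$$\int w^2d\Psi=\bar w^2+\int(w^\perp)^2d\Psi\ \le\ 4\int_{V_x}w^2d\Psi+5\int(w^\perp)^2d\Psi. \tag{19}$$

Let $B$ be a ball containing the $2$-neighbourhood of $\Gamma_n$. Only finitely many of the $W_m$ can be non-zero on $B$. So by Lemma 7(a), the integral of $\lambda$ along any chord of $B$ is at most a constant $C_n$, which does not depend on the $\delta_m$ or on $\beta_n$.

A chord which meets $N_n$ has length at least $1$. Along it, $v\cdot\nabla w=\mathcal A_0w-\lambda(\hat w-w)$. So for almost every such chord, Cauchy–Schwarz gives
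$$\sup_{\rm chord}w^2\ \le\ C_n\int_{\rm chord}\Big[w^2+(\mathcal A_0w)^2+\lambda(\hat w-w)^2\Big]ds.$$
Integrate over the lines which meet $N_n$ in length at most $\sigma$, and use $\pi_*/2\le\pi\le2\pi_*$ on $B$. This gives
$$\int_{N_n}\int_{V_x}w^2\,d\Psi\,d\pi\ \le\ C_n\sigma\,\big(\|w\|^2+\|\mathcal A_0w\|^2+\mathcal E_0(w)\big).$$
Since $\Gamma_n$ is compact and has volume zero, $\sigma\to0$ as $\beta_n\to0$. Choose $\beta_n$ so that $4C_n\sigma\le2^{-n}$, and integrate (19) over $E$. ∎
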